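# Unobserved Inflow and the Mean-Velocity Proxy in Nonlocal Transport with Uncertain Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether material that leaves a supply line before the observation window opens can matter for optimal inflow control under a random velocity $\lambda$. We consider the nonlocal look-ahead model with affine velocity law and concave kernel, on an initially empty line with free exit and subcritical inflow. Suppose that the whole outflow is observed and that a smooth admissible inflow meets the mean demand at the mean velocity. Then the mean-velocity proxy loses at most $C\operatorname{Var}(\lambda)^2$ against all measurable admissible inflows. Göttlich and Schillinger left this rate open. If the window omits an initial phase, the rate is false in general. For smooth mean demands of small amplitude that have negative slope and are concave at the start of the window, every fixed minimizer of the proxy problem loses at least $c\operatorname{Var}(\lambda)$ as the support of $\lambda$ shrinks. If such a demand instead has positive slope and is convex there, the amount that an optimal inflow delivers before the window opens stays bounded away from zero.

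## 1. Introduction

In nonlocal transport models, the speed of a vehicle or a part depends on the density some distance ahead. Such models are used for traffic [4], and related nonlocal models describe production systems [8, 12]. When the free velocity is uncertain, optimizing the inflow requires many forward solves per evaluation of the objective. It is therefore attractive to optimize for the mean velocity alone.

The deterministic theory is well developed. Well-posedness on bounded domains is shown in [11]. Optimal control is studied in [7, 8, 12], and exact control of the outflow by solving backward in time in [2]. Random velocities, together with a mean-velocity approximation of the expected density, are considered in [5]. Differentiability with respect to uncertain parameters on the real line is proved in [13].

The closest work is that of Göttlich and Schillinger [10]. For linear transport, away from the ends of the observation window, they show that velocity uncertainty costs $O(\operatorname{Var}(\lambda))$ and that the mean-velocity proxy adds only $O(\operatorname{Var}(\lambda)^2)$. For a nonlocal model, observed after an initial transient, they measure a rate of about $2.2$ and leave a proof open [10, Section 6.5]. We know of no earlier bound on this loss.

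In the linear model, inflow that always arrives outside the window drops out of the objective. In this work we ask whether such inflow remains irrelevant in the nonlocal model. It does not. It changes how strongly the material behind it reacts to the velocity, and the proxy problem cannot detect this effect.

The main contributions, all under assumptions (A1)–(A3) below, are as follows.

- If the whole outflow is observed and the mean demand is attained by a smooth inflow, the proxy loss is $O(\operatorname{Var}(\lambda)^2)$ (Theorem 4.2). The exponent is optimal.
- If the window opens late, on a small smooth demand that is falling and concave there, every fixed proxy control loses at least $c\operatorname{Var}(\lambda)$ for sufficiently concentrated laws (Theorem 4.6).
- If the demand is instead rising and convex there, an inflow must deliver a definite amount of unobserved material to avoid a loss of that order (Theorem 4.7).

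Two general ideas behind these results are classical. Certainty-equivalent controls are accurate to higher order in regular small-noise problems [9], and small noise acts as a penalty on sensitivity [3]. Neither applies directly here, because the outflow of a merely measurable inflow need not be differentiable in $\lambda$ with values in $L^2$.

Section 2 treats the model for a given velocity, and Section 3 states the control problems. Section 4 contains the error analysis, Section 5 summarizes it, and Section 6 concludes.

## 2. Nonlocal transport with a given velocity

On $x\in[0,1]$ we consider
$$
\rho_t+(\rho V)_x=0,\qquad V(x,t)=\lambda-\int_x^1 w(z-x)\rho(z,t)\,dz,\qquad (\rho V)(0,t)=u(t),\tag{2.1}
$$
with $\rho=0$ for $t\le0$. We assume:

**(A1)** $0<\eta<1$, and $w\in C^2([0,\eta])$ is concave and nonincreasing, with $w(\eta)=0$ and $\int_0^\eta w=\frac12$. We write $w_0=w(0)$ and $k=-w'$, and extend $w$ and $k$ by zero beyond $\eta$.

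**(A2)** $\lambda\in\Lambda=[\lambda_{\min},\lambda_{\max}]$ with $0<\lambda_{\min}<1<\lambda_{\max}$. The admissible set $\mathcal U$ consists of the measurable $u:\mathbb R\to[0,Q]$ that vanish outside $[0,T]$, where $0<Q<\lambda_{\min}^2/2$.

Define $\rho_*\in(0,\lambda_{\min})$ by $\rho_*(\lambda_{\min}-\rho_*/2)=Q$, and set $v_0=\lambda_{\min}-\rho_*/2$ and $T_1=T+1/v_0$. The set $\mathcal U$ is compact and metrizable in the weak $L^2$ topology. The subset $\mathcal U_\infty=\mathcal U\cap C_c^\infty((0,T))$ is dense in norm.

The nonlocal model of [10] is the case $w(y)=\frac{3}{4\eta}(1-y^2/\eta^2)$ and $\lambda=1+\varepsilon$. We close its convolution by setting $\rho=0$ for $x>1$. Its cutoff at zero speed is inactive, since $\rho\le\rho_*$ below.

**Cumulative flow.** Let $N(x,t)=\int_0^t\rho V\,dt'$, so that $N_x=-\rho$. Write $\dot f=f_t+Vf_x$ and
$$
(Jf)(x)=\int_x^1k(z-x)f(z)\,dz+w(1-x)f(1),\qquad \kappa(x,t)=\int_x^1k(z-x)\rho(z,t)\,dz .
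$$
After an integration by parts, (2.1) becomes
$$
\dot N=0,\qquad V=\lambda-w_0N+JN,\qquad N(0,t)=U(t):=\int_0^tu.\tag{2.2}
$$
A *solution* is a Lipschitz function $N$ that vanishes for $t\le0$, satisfies (2.2) almost everywhere, and has $0\le\rho\le\rho_*$. Then $V$ is Lipschitz, $v_0\le V\le\lambda$, and the line is empty after time $T_1$. Moreover,
$$
V_x=w_0\rho-\kappa,\qquad \dot\rho=-V_x\rho\tag{2.3}
$$
along almost every characteristic. The outflow is $S_\lambda u=N_t(1,\cdot)=\lambda\rho(1,\cdot)$.

The first two lemmas are variants of results in [11, 2].

**Lemma 2.1 (Well-posedness).** *For $u\in\mathcal U$ and $\lambda\in\Lambda$ there is a unique solution, and*
$$
\|N-\tilde N\|_\infty\le C\big(\|U-\tilde U\|_\infty+|\lambda-\tilde\lambda|\big).\tag{2.4}
$$
*If $u\in\mathcal U_\infty$, all derivatives of $N$ in $(t,\lambda)$ exist and are Lipschitz in $(x,t,\lambda)$. For the inflows $au$, $a\in[0,1]$, this includes derivatives in $a$.*

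*Proof.* Two solutions satisfy $(N-\tilde N)^{\boldsymbol\cdot}=\tilde\rho\,(V-\tilde V)$, and $|V-\tilde V|\le|\lambda-\tilde\lambda|+2w_0\sup_x|N-\tilde N|$. Gronwall's lemma gives (2.4) and uniqueness.

Let $u$ be smooth. The operator $J$ acts at fixed time, is bounded in the supremum norm, and commutes with derivatives in $t$ and in the parameters. Hence the usual iteration for quasilinear hyperbolic equations applies: freeze $V$ and solve by characteristics (see, e.g., [6]). It gives a local solution, which continues while $V$ is bounded away from zero and the derivatives are bounded. We prove these bounds.

By (2.3), $\rho\ge0$. Fix $R\in(\rho_*,\lambda_{\min})$. While $\rho\le R$ on the line, the entering density is at most $Q/(\lambda_{\min}-R/2)<R$, and $\dot\rho\le w_0\rho(R-\rho)$. So $R$ is never reached, and $\rho\le\rho_*$. This bounds $N_t$ and gives $V\ge v_0$.

The derivative $n=\partial_\lambda N$ solves the linear problem
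$$
\dot n=\rho\,(1-w_0n+Jn),\qquad n(0,t)=0,\tag{2.5}
$$
so it is bounded, and likewise $\partial_aN$. Now apply a derivative of order $j\ge2$ in $(t,\lambda,a)$ to $N_x+N_t/V=0$. The resulting transport equation is linear in the derivatives of order $j$, with coefficients and source of lower order. Induction and Gronwall's lemma bound all of them. The equation then bounds their $x$-derivatives.

Existence for general $u$ follows by approximation and (2.4). ∎

**Lemma 2.2 (Light outflows are attainable).** *There is $\gamma_0>0$ such that every $g\in C_c^\infty((2,T+1))$ with $0\le g\le\gamma_0$ equals $S_1u$ for some $u\in\mathcal U_\infty$. The corresponding density is at most $2\|g\|_\infty$.*

*Proof.* Use the same construction backward in time, with $N(1,t)=\int_0^tg$ and an empty line at late times. Let $0<\gamma=\|g\|_\infty<\min\{Q/2,1/(8w_0)\}$. While $\rho\le2\gamma$, we have $\frac12\le V\le1$, so travel times lie in $[1,2]$, and $|\dot\rho|\le4w_0\gamma^2$. Thus $\rho\le\gamma+8w_0\gamma^2<2\gamma$, and the solution is global. The inflow $u=N_t(0,\cdot)$ takes values in $[0,Q]$. By the bound on travel times it is supported in $(0,T)$. ∎

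**Sensitivity to the velocity.** The displacement of a particle per unit increase of $\lambda$ is described by
$$
\dot Y=1+J(\rho Y)-\kappa Y,\qquad Y(0,t)=0,\qquad Y=x/\lambda\ \text{ for }t\le0.\tag{2.6}
$$
For $\lambda=1$ we write $Z_u=Y(1,\cdot)$.

**Lemma 2.3 (Velocity sensitivity).** *For $u\in\mathcal U$ and $\lambda\in\Lambda$, problem (2.6) has a unique Lipschitz solution. It is bounded in $W^{1,\infty}$ uniformly in $(u,\lambda)$. It depends continuously on $(u,\lambda)$ in the supremum norm when $\mathcal U$ carries the weak topology. For $\psi\in C_c^\infty(\mathbb R)$,*
$$
\langle\psi,S_\lambda u-S_1u\rangle=-\int_1^\lambda\!\!\int\psi'(t)\,(\rho Y)(1,t;\ell)\,dt\,d\ell.\tag{2.7}
$$
*For smooth $u$ one has $\partial_\lambda N=\rho Y$.*

*Proof.* Uniqueness and the bound on $Y$ follow from Gronwall's lemma along characteristics.

For smooth $u$, define $Y$ by $\dot Y=1+Jn-\kappa Y$ with the data of (2.6). By (2.3) and (2.5), $(\rho Y-n)^{\boldsymbol\cdot}=-w_0\rho(\rho Y-n)$. Hence $n=\rho Y$, which gives (2.6) and (2.7). Differentiation in $x$ yields
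$$
(Y_x)^{\boldsymbol\cdot}=-w_0\rho Y_x+B,\qquad B=(Jn)_x-\kappa_xY,\qquad Y_x(0,t)=\frac{1+Jn(0,t)}{V(0,t)}.\tag{2.8}
$$
With $b=\min\{\eta,1-x\}$,
$$
\begin{aligned}
(Jn)_x&=k(b)n(x+b)-k(0)n(x)-\int_0^bk'(y)n(x+y)\,dy,\\
\kappa_x&=k(\eta)\rho(x+\eta)\mathbf 1_{\{x+\eta<1\}}-k(0)\rho(x)-\int_0^bk'(y)\rho(x+y)\,dy.
\end{aligned}\tag{2.9}
$$
No derivative of $\rho$ occurs. So $Y_x$, and then $Y_t$, are bounded independently of $(u,\lambda)$.

If $u_j\rightharpoonup u$ and $\lambda_j\to\lambda$, then $N_j$ and $V_j$ converge uniformly by (2.4). Therefore $\rho_j$ and $\rho_j(1,\cdot)$ converge weakly. Every uniform limit point of the equi-Lipschitz functions $Y_j$ thus solves (2.6). With uniqueness, this proves existence, continuity and (2.7) for all $u\in\mathcal U$. ∎

**Lemma 2.4 (Sensitivity in light traffic).** *In Lemma 2.2, suppose that $\gamma:=\operatorname{TV}(g)\le\gamma_0$. Then, on $[0,T_1]$,*
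$$
\|Z_u-1\|_{W^{1,\infty}}+\operatorname{TV}(Z_u')\le C\gamma.
$$

*Proof.* Write $\|\cdot\|_{BV}$ for the supremum plus the total variation in $x$. Characteristics are ordered. So if $\dot f=F$, the variation of $f$ at a fixed time, or along the outgoing boundary, is at most the variation of its incoming data plus $2\int\|F\|_{BV}\,dt$.

Apply this backward in time to $\rho$, whose data are $g$. By (2.3) and (2.9), $\|V_x\rho\|_{BV}\le C\gamma\|\rho\|_{BV}$. Gronwall's lemma gives $\|\rho\|_{BV}\le C\gamma$. Hence $\|n\|_{BV}+\|B\|_{BV}\le C\gamma$.

Next, $V_t=-w_0N_t+JN_t=O(\gamma)$. Since $\eta<1$, we have $Jn(0,t)=\int_0^\eta kn\,dz$, and $n_t=\dot n-Vn_x$ is $O(\gamma)$ in $L^1(0,1)$. So the boundary value in (2.8) has variation $O(\gamma)$. The variation estimate, applied forward to the Picard iterates of (2.8), gives $\operatorname{TV}(Y_x(1,\cdot))\le C\gamma$.

Finally, (2.6) at $x=1$ reads $Z_u'=1+w_0gZ_u-Y_x(1,\cdot)$, and $Z_u=1$ for $t\le0$. The claim follows. ∎

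## 3. Random velocity and optimal inflow control

We now add:

**(A3)** $\lambda$ is a random variable with values in $\Lambda$, $\mathbb E\lambda=1$ and $\operatorname{Var}(\lambda)>0$. It is independent of the square-integrable demand $D$, whose mean is $m$.

Let $\sigma=\operatorname{ess\,sup}|\lambda-1|$. Up to the constant $\int\operatorname{Var}(D(t))\,dt$, the expected squared mismatch on a window $I_{\rm obs}$ is
$$
H(u)=\mathbb E\,\|S_\lambda u-m\|^2_{L^2(I_{\rm obs})}.
$$
By (2.4), each $S_\lambda$ is weakly continuous. So $H$ is weakly lower semicontinuous and attains its minimum on $\mathcal U$. The *loss* of a control is
$$
\mathcal L(u)=H(u)-\min_{\mathcal U}H .
$$

The proxy problem minimizes $\|S_1u-m\|_{L^2(I_{\rm obs})}$. For all demands below its minimum is zero. A *proxy control* is therefore any $\bar u\in\mathcal U$ with $S_1\bar u=m$ on $I_{\rm obs}$. The set of proxy controls does not depend on the law of $\lambda$.

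We compare *complete observation*, $I_{\rm obs}=[0,T_1]$, with a *late window*,
$$
I_{\rm obs}=[t_0,T],\qquad 2<t_0<T-2\eta .
$$
The experiment in [10] uses $t_0=3$, $T=10$ and $\eta=0.2$.

## 4. Error analysis

Unmarked norms are $L^2$ norms in time.

### 4.1. Complete observation

Let $I_{\rm obs}=[0,T_1]$. We compare an arbitrary inflow with a smooth one, placing all derivatives on the latter. Write $M_\lambda u=N(1,\cdot)$ for the cumulative outflow.

**Lemma 4.1 (Comparison with a smooth inflow).** *For $\bar u\in\mathcal U_\infty$ there are $c,C>0$ such that, for all $u\in\mathcal U$ and $\lambda\in\Lambda$,*
$$
c\|u-\bar u\|\le\|S_\lambda u-S_\lambda\bar u\|\le C\|u-\bar u\|,\tag{4.1}
$$
$$
\|M_\lambda u-M_\lambda\bar u-M_1u+M_1\bar u\|\le C|\lambda-1|\,\|u-\bar u\|.\tag{4.2}
$$

*Proof.* The difference $e=\rho-\bar\rho$ satisfies
$$
\dot e=-V_xe-(V-\bar V)_x\,\bar\rho-(V-\bar V)\bar\rho_x .
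$$
Here $\bar\rho_x$ is bounded, $|V-\bar V|\le w_0\int_x^1|e|$, and $|(V-\bar V)_x|\le w_0|e|+C\int_x^1|e|$. Hence
$$
\big|\partial_te^2+\partial_x(Ve^2)\big|\le C\Big(e^2+\int_x^1e^2\,dz\Big).\tag{4.3}
$$
At $x=0$ we have $u-\bar u=Ve+\bar\rho(V-\bar V)$. At $x=1$ we have $S_\lambda u-S_\lambda\bar u=\lambda e$.

Integrating (4.3) in $x$ and applying Gronwall's lemma in $t$ gives
$$
\sup_t\int_0^1e^2\,dx+\|e(1,\cdot)\|^2\le C\|u-\bar u\|^2.\tag{4.4}
$$
This is the upper bound in (4.1).

Integrating (4.3) in $t$ instead, we find that $E(x)=\int_{\mathbb R}Ve^2\,dt$ satisfies $|E'|\le C(E+\int_x^1E)$. The right side involves only values downstream of $x$. Gronwall's lemma from $x=1$ therefore gives $E(x)\le CE(1)$. The relation at $x=0$ yields the lower bound.

By density and (2.4), it suffices to prove (4.2) for smooth $u$. By (2.5), $p=n-\bar n$ vanishes at $x=0$ and satisfies
$$
\dot p=-(V-\bar V)\bar n_x+e\,(1-w_0\bar n+J\bar n)+\rho\,(Jp-w_0p).
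$$
Since $\bar n_x$ is bounded,
$$
\frac d{dt}\int_0^1p^2\,dx+\lambda p(1,t)^2\le C\int_0^1(p^2+e^2)\,dx+C|p(1,t)|\Big(\int_0^1p^2\,dx\Big)^{1/2}.
$$
Young's inequality, Gronwall's lemma and (4.4) give $\|p(1,\cdot)\|\le C\|u-\bar u\|$. Integration in $\lambda$ proves (4.2). ∎

**Theorem 4.2 (Quadratic proxy loss).** *Assume (A1)–(A3). Let $I_{\rm obs}=[0,T_1]$ and $m=S_1\bar u$ with $\bar u\in\mathcal U_\infty$. Then $\bar u$ is the only proxy control, and every minimizer $u^*$ of $H$ satisfies*
$$
\|u^*-\bar u\|\le C\operatorname{Var}(\lambda),\qquad \mathcal L(\bar u)\le C\operatorname{Var}(\lambda)^2 .
$$
*The constant depends on $\bar u$ and the data in (A1)–(A2), but not on the law of $\lambda$.*

*Proof.* Uniqueness follows from (4.1). Put $r_\lambda=S_\lambda\bar u-m$. This function is smooth in $(t,\lambda)$ and $r_1=0$. Since $\mathbb E\lambda=1$, Taylor's formula gives
$$
\|\partial_tr_\lambda\|\le C|\lambda-1|,\qquad\|\mathbb Er_\lambda\|\le C\operatorname{Var}(\lambda).
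$$
For $u\in\mathcal U$ put $h_\lambda=S_\lambda u-S_\lambda\bar u$. Then
$$
H(u)-H(\bar u)=\mathbb E\|h_\lambda\|^2+2\langle\mathbb Er_\lambda,h_1\rangle+2\,\mathbb E\langle r_\lambda,h_\lambda-h_1\rangle .
$$
The function $h_\lambda-h_1$ is the time derivative of the function in (4.2), which vanishes at $0$ and $T_1$. Integrating the last term by parts and using Lemma 4.1, we obtain
$$
H(u)-H(\bar u)\ge c\|u-\bar u\|^2-C\operatorname{Var}(\lambda)\|u-\bar u\| .
$$
Taking $u=u^*$ gives the first claim. Minimizing the right side gives the second. ∎

The theorem needs no smallness of $\bar u$ or $\sigma$ beyond (A2). By Lemma 2.2 it covers every sufficiently low smooth demand supported in $(2,T+1)$, however steep.

**Remark 4.3 (The exponent is optimal).** Take $\bar u=a\phi$ with $0\ne\phi\in\mathcal U_\infty$. The function $f(a,\lambda)=S_\lambda(a\phi)/a$ is smooth up to $a=0$, where it equals $\phi(\cdot-1/\lambda)$. For $G(\beta)=H((1-\beta)\bar u)$,
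$$
G'(0)=-2a^2\,\mathbb E\,\Gamma(a,\lambda),\qquad\Gamma=\big\langle f(a,\lambda)-f(a,1),\,\partial_a(af(a,\lambda))\big\rangle .
$$
We have $\Gamma(a,1)=0$ and $\Gamma(0,\lambda)=\frac12\|f(0,\lambda)-f(0,1)\|^2$, so $\Gamma_{\lambda\lambda}(0,1)=\|\phi'\|^2>0$. For small fixed $a$ and small $\sigma$, it follows that $G'(0)\le-c\operatorname{Var}(\lambda)$. As $G''$ is bounded, $\mathcal L(\bar u)\ge c\operatorname{Var}(\lambda)^2$.

### 4.2. The first-order cost on a late window

From now on $I_{\rm obs}=[t_0,T]$ and $m$ is smooth. For a proxy control $u$ define
$$
\Sigma(u)=\int_{t_0}^T\big|(mZ_u)'\big|^2\,dt .
$$
This is finite by Lemma 2.3. The next statement is a first-order expansion in the spirit of [1].

**Proposition 4.4 (First-order cost).** *Consider a sequence of laws satisfying (A3) with $\sigma_j\to0$, variances $\nu_j$ and objectives $H_j$.*

1. *If $u\in\mathcal U_\infty$ is a proxy control, then $H_j(u)/\nu_j\to\Sigma(u)$.*
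2. *If $u_j\rightharpoonup u$ in $\mathcal U$ and $\liminf H_j(u_j)/\nu_j<\infty$, then $u$ is a proxy control and $\liminf H_j(u_j)/\nu_j\ge\Sigma(u)$.*

*Proof.* In case 1, Lemmas 2.1 and 2.3 give $S_\lambda u-m=(\lambda-1)(mZ_u)'+O(|\lambda-1|^2)$ on the window.

In case 2, pass to a subsequence realizing the lower limit, and let $\psi\in C_c^\infty((t_0,T))$. By (2.7),
$$
|\langle\psi,S_1u_j-m\rangle|\le\|\psi\|H_j(u_j)^{1/2}+C\sigma_j\to0 .
$$
So $u$ is a proxy control. By (2.7) and the continuity in Lemma 2.3,
$$
\langle\psi,S_\lambda u_j-S_1u_j\rangle=(\lambda-1)\big(\langle\psi,(mZ_u)'\rangle+o(1)\big)
$$
uniformly for $|\lambda-1|\le\sigma_j$. Take expectations in
$$
\|S_\lambda u_j-m\|_{L^2(I_{\rm obs})}^2\ge2(\lambda-1)\langle\psi,S_\lambda u_j-m\rangle-(\lambda-1)^2\|\psi\|^2 .
$$
The contribution of $S_1u_j-m$ vanishes because $\mathbb E\lambda=1$. Thus
$$
\liminf H_j(u_j)/\nu_j\ge2\langle\psi,(mZ_u)'\rangle-\|\psi\|^2 .
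$$
Take the supremum over $\psi$. ∎

### 4.3. The influence of unobserved material

Fix a nonnegative $\varphi\in C_c^\infty((2,T+1))$, and let $m=a\varphi$ on the window, with $a>0$ small. In this subsection $\lambda=1$, and constants are independent of $a$ and of the proxy control.

We first construct reference controls. Let $u^+\in\mathcal U_\infty$ have outflow $a\varphi$ on all of $\mathbb R$. Let $u^\delta\in\mathcal U_\infty$ have outflow $a\varphi\chi_\delta$, where $\chi_\delta$ increases smoothly from $0$ to $1$ on $[t_0-\delta,t_0]$. Both exist by Lemma 2.2.

Let $u^0$ be a weak limit of $u^\delta$ along a sequence $\delta\to0$. It is a proxy control that delivers nothing before $t_0$. By Lemma 2.3, $Z_{u^\delta}\to Z_{u^0}$ uniformly. By Lemma 2.4 the derivatives are bounded in $BV$, so they converge in $L^2$. Therefore
$$
\Sigma(u^\delta)\to\Sigma(u^0),\qquad\|Z_u-1\|_{W^{1,\infty}}+\operatorname{TV}(Z_u')\le Ca\quad\text{for }u\in\{u^0,u^+\}.\tag{4.5}
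$$

Now let $u$ be any proxy control and $g=S_1u$. Before $t_0$, the outflow $g$ need be neither small nor regular. Label particles by their exit time $s$. Let $X(s,t)$, for $\theta(s)\le t\le s$, be the characteristic with $X(s,\theta(s))=0$ and $X(s,s)=1$.

Since $N$ is constant on characteristics, the material ahead of particle $s$ at time $t$ has labels $r\in(t,s)$ and mass element $g(r)\,dr$. Write $d=X(r,t)-X(s,t)$ for its distance. As $V$ is uniformly Lipschitz, $V\le1$ and $V(1,\cdot)=1$,
$$
c\le-\partial_rd\le C,\qquad d\le C\big(\theta(s)-\theta(r)\big).\tag{4.6}
$$

We call labels $r<t_0$ *leading*. For $s\in[t_0,T]$, the exposure of particle $s$ to leading material is
$$
P(s)=\iint_{\theta(s)<t<r<t_0}\mathbf 1_{\{d<\eta\}}\,g(r)\,dr\,dt,\qquad P_u:=P(t_0).
$$
The ordering of characteristics gives $P(s)\le P_u$. Since $X(t_0,t)>1-\eta$ for $t>t_0-\eta$, and travel times are at most $1/v_0$,
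$$
\int_{t_0-\eta}^{t_0}(r-t_0+\eta)\,g(r)\,dr\le P_u\le\frac1{v_0}\int_0^{t_0}g .\tag{4.7}
$$

**Lemma 4.5 (Effect of leading material).** *For sufficiently small $a$, every proxy control satisfies*
$$
Z_u-Z_{u^0}=\Pi+O(aP_u)\quad\text{uniformly on }[t_0,T],
$$
*where $cP(s)\le\Pi(s)\le CP(s)$, and $\Pi(s)=0$ for $s\ge t_0+2\eta$.*

The error term is proportional to $P_u$. This allows us to treat all proxy controls with one fixed amplitude $a$.

*Proof.* **Step 1: equations along characteristics.** Put
$$
\xi(s,t)=t-\theta(s)-X(s,t),\qquad y(s,t)=Y(X(s,t),t)-(t-\theta(s)).
$$
Both vanish at $t=\theta(s)$, and we extend them by zero to earlier times. Then
$$
\theta(s)=s-1-\xi(s,s),\qquad Z_u(s)=1+\xi(s,s)+y(s,s).\tag{4.8}
$$
Equations (2.1) and (2.6) become
$$
\begin{aligned}
\xi_t&=\int_t^sw(d)\,g(r)\,dr,\\
y_t&=\int_t^sk(d)\big[y(r,t)-y(s,t)+\theta(s)-\theta(r)\big]g(r)\,dr+w(1-X(s,t))\,g(t)Z_u(t).
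\end{aligned}\tag{4.9}
$$
In integrated form these hold for almost every $s$, and hence for every $s$ by continuity.

In the second equation, $y(r,t)$ and $y(t,t)$ have nonnegative coefficients, and the inhomogeneous terms are nonnegative. Gronwall's lemma for the negative part shows that $y\ge0$.

For $s\in[t_0,T]$, split each factor $g$ in (4.9) into $g\mathbf 1_{(-\infty,t_0)}$ and $m\mathbf 1_{[t_0,T]}$. Integration in $t$ gives decompositions $\xi=\xi_L+\xi_F$ and $y=y_L+y_F$ into leading and following parts, with $|\xi_F|+|y_F|\le Ca$. Set
$$
\Pi(s)=\xi_L(s,s)+y_L(s,s).
$$

**Step 2: upper bound for the leading parts.** We claim that
$$
|\xi_L(s,t)|+|y_L(s,t)|\le CP(s).\tag{4.10}
$$
This is immediate for the two integrals in (4.9). The last term contributes at most $C\int_{\theta(s)<r<t_0}w(d_r)g(r)\,dr$, where $d_r=1-X(s,r)$.

Suppose that $d_r<\eta$. For $r-(\eta-d_r)<t<r$, particle $s$ is on the line and within distance $\eta$ of particle $r$, because $V\le1$ and $\eta<1$. So $r$ contributes at least $(\eta-d_r)g(r)\,dr$ to $P(s)$. Since $w(d_r)\le\|k\|_\infty(\eta-d_r)$, the claim follows.

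**Step 3: lower bound for the leading parts.** We may assume $\theta(s)<t_0$, since otherwise $P(s)=\Pi(s)=0$. For $\theta(s)<t<t_0$,
$$
\partial_ty_L+\kappa_Ly_L=G_L-\kappa_Ly_F,\qquad\kappa_L=\int_t^{t_0}k(d)g(r)\,dr,
$$
where $G_L$ collects the remaining leading terms of (4.9). By $y\ge0$ and (4.6),
$$
G_L\ge c\int_t^{t_0}d\,k(d)\,g(r)\,dr .
$$
Also $0\le\int\kappa_L\,dt\le CP(s)\le C$. Variation of constants gives
$$
\Pi(s)\ge c\iint_{\theta(s)<t<r<t_0}\big(w(d)+d\,k(d)\big)g(r)\,dr\,dt-CaP(s).
$$
By concavity, $w(d)+d\,k(d)\ge w_0$ for $d<\eta$. So $\Pi(s)\ge cP(s)$ for small $a$.

**Step 4: comparison of the following parts.** Mark the quantities of $u^0$ with a superscript $0$. Their leading parts vanish. Let
$$
\Delta=\sup_{t_0\le s\le T,\ t\le s}\big(|\xi-\xi^0|+|y-y^0|\big).
$$
By (4.8), the differences in $\theta$ and $Z$ are at most $\Delta$. The differences in $X$ and $d$ are at most $4\Delta$ wherever both are defined.

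The following parts of both solutions carry the same weight $m=O(a)$. Times between $\theta(s)$ and $\theta^0(s)$ therefore contribute $O(a\Delta)$ to their difference. At common times, all other factors except $k(d)$ differ by $O(\Delta)$. The kernel $k$ is Lipschitz apart from its jump at $\eta$, so (4.6) gives
$$
\int|k(d)-k(d^0)|\,dr\le C\Delta+C\big|\{r:|d^0-\eta|\le4\Delta\}\big|\le C\Delta .
$$
Hence $|\xi_F-\xi^0|+|y_F-y^0|\le Ca\Delta$. With (4.10) we get $\Delta\le CP_u+Ca\Delta$, so $\Delta\le CP_u$ for small $a$. Now (4.8) yields the stated expansion.

**Step 5: range of influence.** Suppose that $P(s)>0$. Let $t_*\le t_0$ be the last time at which $X(t_0,t)-X(s,t)\le\eta$. After $t_*$, particle $s$ sees no leading material, so its speed is at least $1-Ca$. Its remaining distance at time $t_*$ is at most $\eta+t_0-t_*$. Thus $s\le t_0+\eta+Ca<t_0+2\eta$. ∎

We insert the lemma into $\Sigma$. Put $\zeta=m(Z_u-Z_{u^0})$, so that $\zeta=O(aP_u)$. By (4.5), the function $(mZ_{u^0})'-m'$ has supremum and variation $O(a^2)$. Expanding the square and integrating the cross term by parts gives
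$$
\Sigma(u)-\Sigma(u^0)=\|\zeta'\|^2_{L^2(t_0,T)}-2a^2\Big[(\varphi\varphi'\Pi)(t_0)+\int_{t_0}^{t_0+2\eta}\varphi\varphi''\,\Pi\,ds\Big]+O(a^3P_u).\tag{4.11}
$$

### 4.4. Falling and rising demand

In both theorems, (A1)–(A3) hold, the window is $[t_0,T]$ with $2<t_0<T-2\eta$, and $m=a\varphi$ with $0\le\varphi\in C_c^\infty((2,T+1))$. Note that $\varphi'(t_0)\ne0$ implies $\varphi(t_0)>0$.

**Theorem 4.6 (Every proxy control fails for falling demand).** *Suppose that $\varphi'(t_0)<0$ and $\varphi''\le0$ on $[t_0,t_0+2\eta]$. Fix a sufficiently small $a>0$. Then smooth proxy controls exist, and*
$$
\min_{\mathcal U}H=\big(\Sigma(u^0)+o(1)\big)\operatorname{Var}(\lambda)\qquad\text{as }\sigma\to0 .
$$
*For every proxy control $\bar u\in\mathcal U$ there are $c,\sigma_0>0$ such that*
$$
\mathcal L(\bar u)\ge c\operatorname{Var}(\lambda)\qquad\text{for every law with }\sigma\le\sigma_0 .
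$$

*Proof.* By Lemma 4.5, the bracket in (4.11) is at most $-cP_u$. For small $a$, every proxy control therefore satisfies
$$
\Sigma(u)\ge\Sigma(u^0)+ca^2P_u.\tag{4.12}
$$
Take any sequence of laws with $\sigma_j\to0$. Proposition 4.4(1), applied to $u^\delta$, and (4.5) give $\limsup\min H_j/\nu_j\le\Sigma(u^0)$. The reverse inequality follows from weak compactness, Proposition 4.4(2) and (4.12).

It remains to show that $\liminf H_j(\bar u)/\nu_j>\Sigma(u^0)$. If $P_{\bar u}>0$, this follows from Proposition 4.4(2) and (4.12).

Suppose that $P_{\bar u}=0$. By (4.7), $S_1\bar u$ vanishes on $(t_0-\eta,t_0)$. By (4.8) and (4.10), $\theta(t_0)=t_0-1$. So $\bar u=0$ between $\theta(t_0-\eta)$ and $t_0-1$.

Let $\lambda<1$ be close to $1$. By (2.4), the characteristic starting at $\theta(t_0-\eta)$ still arrives before $t_0$. The one starting at $t_0-1$ has speed at most $\lambda$, so it arrives no earlier than $t_0+1-\lambda$. Hence $S_\lambda\bar u=0$ on $(t_0,t_0+1-\lambda)$. Since $m(t_0)>0$,
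$$
H(\bar u)\ge c\,\mathbb E(1-\lambda)_+=\frac c2\,\mathbb E|\lambda-1|\ge\frac{c\operatorname{Var}(\lambda)}{2\sigma}.
$$
In this case $H_j(\bar u)/\nu_j\to\infty$. ∎

The loss is thus at least of the order of the entire error due to the velocity. Material just ahead of the window makes the observed outflow more sensitive. Removing all of it creates a jump, which slow realizations move into the window. No fixed control avoids both effects. A choice that depends on the law can do so: $u^\delta$ has loss $o(\operatorname{Var}(\lambda))$ if $\delta\to0$ slowly enough as $\sigma\to0$.

**Theorem 4.7 (Unobserved material is necessary for rising demand).** *Suppose that $\varphi'(t_0)>0$ and $\varphi''\ge0$ on $[t_0,t_0+2\eta]$. There are $c_1,c_2>0$ such that, for each sufficiently small $a$, the following holds for all laws with $\sigma\le\sigma_0(a)$. If $u\in\mathcal U$ and*
$$
\int_0^{t_0}S_\ell u\,dt\le c_1a\qquad\text{for some }\ell\in[1-\sigma,1+\sigma],
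$$
*then $\mathcal L(u)\ge c_2a^3\operatorname{Var}(\lambda)$. In particular, every optimal inflow almost surely delivers more than $c_1a$ before the window opens.*

*Proof.* The bracket in (4.11) now lies between $cP_u$ and $CP_u$. For $u^+$, inequality (4.7) gives $P_{u^+}\ge ca$, and (4.5) gives $\|\zeta'\|^2\le Ca^4$. So there is $c_2>0$ such that, for small $a$,
$$
\Sigma(u^+)\le\Sigma(u^0)-4c_2a^3 .
$$
Every proxy control satisfies $\Sigma(u)\ge\Sigma(u^0)-Ca^2P_u$. By (4.7) we can choose $c_1$ so that
$$
\int_0^{t_0}S_1u\le c_1a\quad\Longrightarrow\quad\Sigma(u)\ge\Sigma(u^0)-2c_2a^3.\tag{4.13}
$$

Suppose that the theorem fails along laws with $\sigma_j\to0$ and controls $u_j$. We may assume $u_j\rightharpoonup u$. Since $\min H_j\le H_j(u^+)$, Proposition 4.4 shows that $u$ is a proxy control with
$$
\Sigma(u)\le\Sigma(u^+)+c_2a^3\le\Sigma(u^0)-3c_2a^3 .
$$
By (2.4), $\int_0^{t_0}S_1u\le c_1a$. This contradicts (4.13). ∎

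Without uncertainty, $u^0$ is optimal and delivers nothing before $t_0$. An arbitrarily small uncertainty forces a delivery that does not shrink with it.

**Remark 4.8 (Comparison with linear transport).** For $w=0$, a late window causes no first-order loss for a smooth proxy control $\bar u$. Let $q(t)$ be the probability that $t+1/\lambda\in I_{\rm obs}$, and let $u^*(t)$ be the conditional mean of $m(t+1/\lambda)$ on this event. Completing the square as in [10, Section 4.1] gives $\mathcal L(\bar u)\le\int q|\bar u-u^*|^2$.

Within distance $C\sigma$ of $t_0-1$ and $T-1$, the integrand is $O(\operatorname{Var}(\lambda))$ by Jensen's inequality. Elsewhere $q\in\{0,1\}$, and it is $O(\operatorname{Var}(\lambda)^2)$ by Taylor's formula. Hence $\mathcal L(\bar u)=O(\sigma\operatorname{Var}(\lambda))$.

## 5. Summary of the analytical results

Table 1 collects the results under (A1)–(A3). The late-window statements hold for sufficiently small $\sigma$.

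| Observation | Mean demand | Conclusion | Reference |
|---|---|---|---|
| Complete | Attained by a smooth admissible inflow | The proxy control is unique and loses $O(\operatorname{Var}(\lambda)^2)$ | Theorem 4.2 |
| Late window | Small and smooth, initially falling and concave | Every fixed proxy control loses at least $c\operatorname{Var}(\lambda)$ | Theorem 4.6 |
| Late window | Small and smooth, initially rising and convex | Optimal inflows deliver a definite unobserved amount | Theorem 4.7 |

*Table 1: The role of the observation window in the nonlocal model.*

The same demand $a\varphi$ can fall under both of the first two rows. The change of rate is therefore caused by the window alone.

Theorem 4.6 is asymptotic and concerns a specific class of demands. It makes no claim about the particular computation in [10]. It does show that no general quadratic bound holds for the kernel, noise and window used there.

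## 6. Conclusion

For the nonlocal model considered here, the quadratic accuracy of the mean-velocity proxy depends on what is observed. When the whole outflow is observed, it determines the inflow stably, and the quadratic bound follows for smoothly attainable demands. When an initial phase is omitted, the proxy problem leaves the leading material undetermined. That material can affect the stochastic cost at first order in the variance.

Several cases remain open. They include demands that no admissible inflow attains, large demands on a late window, nonlinear velocity laws, and a nonzero density beyond the exit.
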